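# Sharp Existence and Uniqueness Criteria for the Age-Structured Chemostat with Substrate Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the age-structured chemostat with substrate dynamics for a continuous growth function, locally integrable age-dependent rates and inputs, and positive integrable initial profiles. Positive global solutions exist for all initial states and inputs if and only if two explicit integral conditions hold, one on the rates and one on the growth function. Given the second condition, solutions are unique for all rates satisfying the first if and only if the growth function has no *cascade*, a sequence of steep intervals defined by the convergence of a series. If the birth rate is bounded by an affine function of the consumption rate, it suffices to exclude descending cascades. This is also necessary, for each such choice of rates, when the growth function is locally piecewise monotone up to Lipschitz terms. Under the same bound on the birth rate, locally Lipschitz dependence on the initial state and the input is equivalent to a local one-sided Lipschitz condition.

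**Keywords:** age-structured chemostat, well-posedness, non-Lipschitz kinetics

## 1. Introduction

In a chemostat, microorganisms grow on a limiting nutrient while the culture is replaced by fresh medium at a rate chosen by the operator. The classical theory describes the population by a single variable [14]. When reproduction and uptake depend on age, that variable is replaced by a density governed by a transport equation with a renewal boundary condition [17]. Toth and Kot [16] coupled such an equation to the nutrient balance in order to study sustained oscillations.

Karafyllis, Theodosis and Krstic [10] proved that this model defines a forward complete control system. They assume bounded continuous rates, a $C^1$ growth function, locally bounded inputs, and continuous initial profiles compatible with the boundary condition. Their subsequent stability analysis [11] keeps these hypotheses, and we know of no stronger well-posedness theorem for this model. Well-posedness results for related mass-, trait- and age-structured models appear in [5], [2], [9]. All of these results give sufficient conditions.

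For ordinary differential equations, the Lipschitz condition can be replaced by Osgood's condition [13] or by its one-sided versions [1]. Sharpness of such conditions is usually understood within the class of all vector fields with a given modulus of continuity; see [6] for a recent result of this kind. Exact criteria for an individual nonlinearity are known for autonomous scalar equations [3], [8]. Here we look for exact criteria on an individual growth function in the presence of an input. We obtain the following results.

1) We characterize the models that have positive global solutions for all initial states and inputs (Theorem 1). This contains Theorem 1 of [10].

2) Among continuous growth functions satisfying the existence condition, we characterize those that give uniqueness for all admissible rates (Theorem 2). The criterion is strictly weaker than Osgood's. Two functions with equivalent moduli of continuity can lie on opposite sides of it (Example 2).

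3) When births are bounded by an affine function of consumption, which includes all bounded birth rates, only decreases of the growth function can destroy uniqueness. The resulting criterion is exact for each fixed choice of such rates if the growth function is locally piecewise monotone up to Lipschitz terms (Theorem 3).

4) Under the same bound on births, we characterize locally Lipschitz dependence on the initial state and the input (Theorem 4).

Several ingredients are borrowed. The reduction to Volterra equations is classical [17], and the rescaling by the accumulated dilution is used in [10]. Condition (H1) below is $L^1$-admissibility of an observation functional in the sense of Weiss [18], and the use of accumulated rather than instantaneous rates follows [7]. Retaining the dissipative term in an $L^1$ estimate, as in Lemma 4, is a familiar device for monotone nonlinearities [4]. To our knowledge, the cascade criteria and the constructions proving their necessity are new.

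Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs and Section 5 some closing comments. The technical lemmas are proved in the Appendix.

**Notation.**

* $\mathbb R_+=[0,+\infty)$ and $x^\pm=\max(\pm x,0)$.
* $\|\cdot\|_1$ is the norm of $L^1(\mathbb R_+)$. The space $L^1_{loc}$ consists of the functions integrable on every interval $[0,T]$.
* $f[t]=f(t,\cdot)$, $\langle p,f\rangle=\int_0^\infty p(a)f(a)\,da$ and $(p*B)(t)=\int_0^tp(a)B(t-a)\,da$.
* $\|h\|_{\lambda,t}=\int_0^te^{-\lambda s}|h(s)|\,ds$ for $\lambda\ge0$.

## 2. The Age-Structured Chemostat Model

The model is

$$\frac{\partial f}{\partial t}+\frac{\partial f}{\partial a}=-(\beta(a)+D(t))f,\tag{2.1}$$

$$f(t,0)=\mu(S(t))\langle k,f[t]\rangle,\tag{2.2}$$

$$\dot S(t)=D(t)(S_{in}-S(t))-\mu(S(t))\langle q,f[t]\rangle.\tag{2.3}$$

Here $f$ is the age density, $S$ the substrate concentration, $S_{in}>0$ the feed concentration and $D$ the dilution rate. We make two standing assumptions.

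* The mortality, birth and consumption rates $\beta,k,q$ belong to $L^1_{loc}(\mathbb R_+;\mathbb R_+)$, and neither $k$ nor $q$ vanishes a.e.
* The growth function $\mu$ is continuous on $[0,S_{in}]$, with $\mu(0)=0$ and $\mu(S)>0$ for $S>0$.

The input space is $U=L^1_{loc}(\mathbb R_+;\mathbb R_+)$. The state space is

$$X=\{(f,S)\in L^1(\mathbb R_+)\times(0,S_{in}):f>0\text{ a.e.}\},$$

with the metric $\|f-\hat f\|_1+|S-\hat S|$. We set

$$M=\max\mu,\quad \Pi(a)=e^{-\int_0^a\beta},\quad E(t)=e^{\int_0^tD},\quad \Phi(S)=\int_{S_{in}}^S\frac{ds}{\mu(s)}.$$

**Definition 1:** *Let $(f_0,S_0)\in X$ and $D\in U$. A solution on $[0,T]$ is a continuous map $(f,S):[0,T]\to X$ such that $S$ is absolutely continuous, $S(0)=S_0$, (2.3) holds a.e., and for every $t$ and a.e. $a$,*

$$E(t)f(t,a)=\begin{cases}f_0(a-t)\,\Pi(a)/\Pi(a-t),&a\ge t,\\ B(t-a)\,\Pi(a),&a<t,\end{cases}\tag{2.4}$$

*where $B(t)=E(t)\mu(S(t))\langle k,f[t]\rangle$. The model has the existence property (respectively, the uniqueness property) if there is at least one (respectively, at most one) solution on $[0,T]$ for all $(f_0,S_0)\in X$, $D\in U$ and $T>0$.*

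**Remark 1:** Suppose that $\beta,k,q$ are bounded and continuous, $D$ is locally bounded, and $f_0$ is positive, continuous, vanishes at infinity and satisfies (2.2). Then Definition 1 is equivalent to the definition of a weak solution in [10]. Indeed, $B$ is then continuous and positive with $B(0)=f_0(0)$. For such data, Lemma 1 of [10] states that (2.4) defines the only continuous function with bounded $L^1$ norm that satisfies the weak form of (2.1) with boundary value $B/E$.

## 3. Main Results

Define

$$A(T)=\sup_{a\ge0}\int_a^{a+T}(k(s)+q(s))\frac{\Pi(s)}{\Pi(a)}\,ds.$$

Our first result determines when positive global solutions exist.

**Theorem 1:** *The model has the existence property if and only if*

$$\textbf{(H1)}\quad A(1)<\infty\qquad\text{and}\qquad\textbf{(H2)}\quad\int_0^{S_{in}}\frac{dS}{\mu(S)}=\infty.$$

Condition (H1) holds if $k,q\in L^1+L^\infty$. It also holds if $k+q\le c(1+\beta)$ for some constant $c$, however fast $\beta$ grows. Condition (H2) prevents exhaustion of the substrate in finite time, and it holds if $\mu\in C^1([0,S_{in}])$.

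Uniqueness is governed by the following notion.

**Definition 2:** *A cascade of $\mu$ is a sequence of intervals $[x_n,y_n]\subset(0,S_{in})$, defined for all large integers $n$, such that*

$$0<y_n-x_n\le2^{-n},\qquad\Delta_n:=|\mu(x_n)-\mu(y_n)|>0,$$

$$\sum_n\left(|x_{n+1}-x_n|+\frac{2^{-n}}{\Delta_n}\right)<\infty,\tag{3.1}$$

*and whose limit $s^*=\lim x_n$ lies in $(0,S_{in})$. It is descending if $\mu(x_n)>\mu(y_n)$ for all $n$.*

The first term in (3.1) measures the time needed to steer the substrate from one interval to the next. The second measures the time needed there to double a perturbation of size $2^{-n}$.

**Theorem 2:** *Assume (H2). The model has the uniqueness property for every triple $(\beta,k,q)$ satisfying (H1) if and only if $\mu$ has no cascade.*

A function with a non-decreasing modulus of continuity $\omega$ satisfying $\int_0dr/\omega(r)=\infty$ has no cascade, because then $\sum2^{-n}/\omega(2^{-n})=\infty$.

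The rates constructed in the necessity part of Theorem 2 are unbounded. For prescribed rates we use two further conditions.

**(H3)** There is $c>0$ such that $k\le c(1+q)$ a.e.

**(H4)** For every $s\in(0,S_{in})$ there is $\varepsilon>0$ such that, on each of $[s-\varepsilon,s]$ and $[s,s+\varepsilon]$, the function $\mu$ is the sum of a monotone function and a Lipschitz function.

Condition (H3) holds for bounded $k$, and also under the yield bound $k\le cq$ used in [11]. Condition (H4) holds for all locally Lipschitz and all piecewise monotone functions. In particular, the hypotheses of [10] imply (H1)–(H4).

**Theorem 3:** *Assume (H1), (H2) and (H3).*

*(a) If $\mu$ has no descending cascade, then the model has the uniqueness property.*

*(b) Suppose that $\mu$ satisfies (H4) and has a descending cascade with limit $s^*$. Then, for every $f_0$ with $(f_0,s^*)\in X$, there is an input for which two different solutions start from $(f_0,s^*)$. This input is bounded if $q$ is bounded.*

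Thus, under (H1)–(H3), every continuous non-decreasing growth function gives uniqueness. The next result describes when the dependence on the data is Lipschitz.

**Theorem 4:** *Assume (H1), (H2) and (H3). The following are equivalent.*

*(i) The model has the uniqueness property and, for every $T>0$, the map $(f_0,S_0,D)\mapsto(f,S)$ is locally Lipschitz from $X\times L^1((0,T);\mathbb R_+)$ to $C^0([0,T];X)$.*

*(ii) For every compact interval $J\subset(0,S_{in})$ there is $L$ such that $\mu(x)-\mu(y)\le L(y-x)$ for all $x<y$ in $J$.*

*If $\mu$ is locally Lipschitz on $(0,S_{in})$, then (i) holds without (H3).*

Continuous dependence requires nothing beyond existence and uniqueness.

**Proposition 1:** *Assume (H1), (H2) and the uniqueness property. Then $\phi(t,(f_0,S_0);D)=(f[t],S(t))$ defines a forward complete time-invariant control system [15] with state space $X$ and input space $U$. If the initial states converge in $X$ and $\int_0^tD_n\to\int_0^tD$ uniformly on $[0,T]$, then the solutions converge in $C^0([0,T];X)$.*

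**Example 1:** Assume (H1)–(H3). Let $\mu$ be locally Lipschitz away from $s^*$, with

$$\mu(s^*+r)=\mu(s^*)\pm r\ln^\alpha(1/|r|)$$

for small $r\ne0$, where $\alpha>0$. A cascade exists exactly when $\sum n^{-\alpha}<\infty$. With the minus sign, the uniqueness property holds if and only if $\alpha\le1$, and Lipschitz dependence always fails. With the plus sign, both hold for every $\alpha$. For the plus sign and $\alpha>1$, Theorem 2 shows that (H3) cannot be omitted from Theorem 3(a).

**Example 2:** Fix $s^*\in(0,S_{in})$. Let $N_j=2^{j^2}$, $\lambda_j=j^2N_{j+1}$ and $H_j=\lambda_j2^{-N_j}$. For large $j_0$, put

$$\mu(S)=\min(1,2S/s^*)-\sum_{j\ge j_0}\min\big(\lambda_j(S-c_j)^+,H_j\big),$$

where either $c_j=s^*+1/j$ or $c_j=s^*+(-1)^j/j$. Both functions are unimodal and satisfy (H2) and (H4). Since $\lambda_{j+1}\ge2\lambda_j$ and $H_{j+1}\le H_j/2$, their moduli of continuity on $[s^*/2,S_{in}]$ both lie between $\omega(r)=\max_j\min(\lambda_jr,H_j)$ and $4\omega(r)$.

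The first function has a descending cascade. Take $[x_n,y_n]=[c_j,c_j+2^{-n}]$ for $N_j\le n<N_{j+1}$, and note that $\sum N_{j+1}/\lambda_j<\infty$.

The second function has no cascade. Indeed, let $j$ be large and $N_{j+1}/4\le n\le N_{j+1}/2$. If $[x_n,y_n]$ misses the ramp $[c_j,c_j+2^{-N_j}]$, then $\Delta_n\le3\lambda_{j-1}2^{-n}$. Since $N_{j+1}/\lambda_{j-1}\to\infty$, condition (3.1) forces some interval in this block of indices to meet the $j$-th ramp, for every large $j$. But then $\sum|x_{n+1}-x_n|=\infty$, because $\sum|c_{j+1}-c_j|=\infty$.

Hence uniqueness fails for the first function for all rates satisfying (H1) and (H3). It holds for the second for all rates satisfying (H1).

## 4. Proofs

We first state five lemmas, which are proved in the Appendix. We then prove Theorem 1 and the sufficiency of the uniqueness criteria. The constructions proving their necessity come last.

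Given $f_0\in L^1(\mathbb R_+;\mathbb R_+)$, define

$$K_0(t)=\int_0^\infty k(a+t)\frac{\Pi(a+t)}{\Pi(a)}f_0(a)\,da,$$

and define $Q_0$ in the same way with $q$ in place of $k$. For measurable $u:[0,T]\to[0,M]$, consider the linear system

$$B=uK,\qquad K=K_0+(k\Pi)*B,\qquad Q=Q_0+(q\Pi)*B.\tag{4.1}$$

Let $F(t,a)$ denote the right-hand side of (2.4), so that $K=\langle k,F[t]\rangle$ and $Q=\langle q,F[t]\rangle$. Put $\eta=\|(k+q)\Pi\|_{\lambda,T}$, which tends to $0$ as $\lambda\to\infty$ or $T\to0$. Since $A(T+T')\le A(T)+A(T')$, the function $A$ is finite either for all $T>0$ or for none. Hats will mark the quantities associated with a second set of data.

**Lemma 1:** *Assume (H1). System (4.1) has a unique integrable solution. It is non-negative and is dominated by the solution $(\bar B,\bar K,\bar Q)$ for $u\equiv M$. The map $t\mapsto F[t]\in L^1(\mathbb R_+)$ is continuous. If $M\eta\le1/2$, then for $t\le T$,*

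$$\begin{aligned}\|B-\hat B\|_{\lambda,t}&\le2\|(u-\hat u)K\|_{\lambda,t}+2MA(T)\|f_0-\hat f_0\|_1,\\ \|K-\hat K\|_{\lambda,t}+\|Q-\hat Q\|_{\lambda,t}&\le2\eta\|(u-\hat u)K\|_{\lambda,t}+2A(T)\|f_0-\hat f_0\|_1,\\ \|F[t]-\hat F[t]\|_1&\le\|f_0-\hat f_0\|_1+\|B-\hat B\|_{0,t}.\end{aligned}\tag{4.2}$$

Taking $\hat f_0=0$ and $\hat u=u$ bounds the $L^1$ norms of $B,K,Q,F[t]$ by a multiple of $\|f_0\|_1$.

Extend $\mu$ by zero to negative arguments and couple (4.1) with

$$W(t)=S_{in}-S_0+\int_0^tuQ,\qquad S=S_{in}-\frac WE,\qquad u=\mu(S).\tag{4.3}$$

**Lemma 2:** *Assume (H1) and (H2), and let $(f_0,S_0)\in X$, $D\in U$. The solutions on $[0,T]$ are exactly the pairs $(F/E,S)$ obtained from continuous functions $W$ satisfying (4.1), (4.3).*

**Lemma 3:** *Assume (H1) and (H2). Consider a sequence of solutions on $[0,T]$ whose initial states converge to $(f_0,S_0)\in X$ and whose inputs satisfy $\int_0^tD_n\to\int_0^tD$ uniformly, with $D\in U$. Then a subsequence converges in $C^0([0,T];X)$ to a solution with data $(f_0,S_0,D)$.*

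For two solutions, define

$$e(t)=\|f[t]-\hat f[t]\|_1+|S(t)-\hat S(t)|,\qquad g=\mu(\min(S,\hat S))-\mu(\max(S,\hat S)).$$

**Lemma 4:** *Assume (H1) and (H2). Any two solutions on $[0,T]$ satisfy*

$$e(t)\le C\left(e(0)+\int_0^T|D-\hat D|+\int_0^t\psi\,(K+Q)\right)\tag{4.4}$$

*with $\psi=|g|$. If $K\le\rho Q$ a.e., then (4.4) also holds with $\psi=g^+$. The constant $C$ depends only on the model, on $T$, and on upper bounds for $\|f_0\|_1$, $\int_0^TD$ and, in the second case, $\rho$.*

Under (H3) such a $\rho$ always exists, because

$$\frac{K(t)}{Q(t)}\le c\left(1+\frac{\|f[t]\|_1}{\langle\min(q,1),f[t]\rangle}\right)\tag{4.5}$$

and the right-hand side is a continuous function on $X$.

The last lemma shows that the substrate can follow any slow path for a short time. It also estimates the separation of a second solution from below.

**Lemma 5:** *Assume (H1)–(H3), and let $(f_0,s^*)\in X$ and $L\ge0$. There exist $T_0,v,q_*>0$ such that the following hold for every $T\le T_0$ and every Lipschitz function $S$ on $[0,T]$ with $|S(0)-s^*|\le v$ and $|\dot S|\le v$.*

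*(a) Solve (4.1) with $u=\mu(S)$, and set $W(t)=S_{in}-S(0)+\int_0^tuQ$. Then $Q\ge q_*$, and $S$ is the substrate component of a solution with initial profile $f_0$ and non-negative input*

$$D=\frac{uQ}{W}+\frac{\dot S}{S_{in}-S}.\tag{4.6}$$

*This input is bounded if $q$ is bounded.*

*(b) Let $(\hat f,\hat S)$ be a solution with the same input and initial profile. If $g\ge-L|\hat S-S|$ on $[0,t']$, then on $[0,t']$*

$$\frac P4\le|\hat S-S|\le2P,\qquad\text{where }P(t)=|\hat S(0)-S(0)|+\int_0^tg^+Q.\tag{4.7}$$

**Proof of Theorem 1:** Assume (H1) and (H2). Consider the set of continuous functions $W$ on $[0,T]$ such that

$$W(0)=S_{in}-S_0,\qquad0\le W(t)-W(s)\le M\int_s^t\bar Q\quad\text{for }s\le t.$$

This set is non-empty, convex and compact. For $W$ in it, solve (4.1) with $u=\mu(S_{in}-W/E)$ and form the function $S_{in}-S_0+\int_0^tuQ$. By Lemma 1 and the uniform continuity of $\mu$, this defines a continuous map of the set into itself. Schauder's theorem gives a fixed point, and Lemma 2 gives a solution.

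For the converse, observe that every solution satisfies (4.1) with $K,Q\in L^1(0,T)$. Indeed, $\mu(S)$ is bounded away from zero, $B$ is integrable because $f[T]$ is, and $\mu(S)Q$ is integrable by (2.3). Hence $K_0+Q_0\in L^1(0,T)$.

Suppose that (H1) fails. For every $j\ge1$, the continuous function

$$\alpha_j(a)=\frac1{\Pi(a)}\int_a^{a+1/j}(k+q)\Pi$$

is then unbounded. Choose probability densities $p_j$ with $\langle\alpha_j,p_j\rangle\ge4^j$, and let $f_0=e^{-a}+\sum2^{-j}p_j$. Then $\int_0^{1/j}(K_0+Q_0)\ge2^j$ for all $j$. So there is no solution on any interval.

Suppose that (H2) fails, so that $\Phi(0+)$ is finite. Take $D=0$ and any positive integrable $f_0$. A solution on $[0,1]$ would satisfy

$$\Phi(S_0)-\Phi(0+)>\Phi(S_0)-\Phi(S(1))=\int_0^1Q\ge\int_0^1Q_0.$$

The last integral is positive and independent of $S_0$. The inequality therefore fails for small $S_0$. ◁

**Proof of Proposition 1:** By (2.4), restrictions and time shifts of solutions are solutions. Together with Theorem 1 and uniqueness, this gives forward completeness and the identity, causality and semigroup properties. The convergence statement follows from Lemma 3, since all convergent subsequences have the same limit. ◁

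**Proof of sufficiency in Theorem 2 and of Theorem 3(a):** Suppose that two different solutions have the same data. Take $\psi=|g|$ for Theorem 2 and $\psi=g^+$ for Theorem 3(a). By Lemma 4,

$$e(t)\le\Psi(t):=C\int_0^t\psi\,(K+Q),$$

so $\Psi(T)>0$. For large $n$, let $t_n$ be the first time at which $\Psi=2^{-n}$. Let $\tau_n$ maximize the continuous function $\psi$ on $[t_{n+1},t_n]$. Then

$$2^{-n-1}\le C\psi(\tau_n)\int_{t_{n+1}}^{t_n}(K+Q).$$

Hence $\psi(\tau_n)>0$ and $\sum2^{-n}/\psi(\tau_n)<\infty$.

Let $x_n<y_n$ be the numbers $S(\tau_n),\hat S(\tau_n)$ in increasing order. Then $y_n-x_n\le\Psi(\tau_n)\le2^{-n}$ and $\Delta_n=\psi(\tau_n)$. The times $\tau_n$ are monotone and $\min(S,\hat S)$ is absolutely continuous, so $\sum|x_{n+1}-x_n|<\infty$. The limit of $x_n$ is a value of $\min(S,\hat S)$ and thus lies in $(0,S_{in})$. We have found a cascade, and it is descending when $\psi=g^+$. ◁

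**Proof of Theorem 4:** Assume (ii). A cascade satisfies $2^n\Delta_n\to\infty$, so there is no descending cascade, and Theorem 3(a) gives uniqueness. By Proposition 1 and (4.5), every data triple has a neighborhood in which all substrate trajectories stay in one compact subinterval of $(0,S_{in})$ and one constant $\rho$ can be used. In this neighborhood $g^+\le Le$, so (4.4) and Gronwall's inequality give (i). If $\mu$ is locally Lipschitz, the same argument works without (H3), using Theorem 2 and $\psi=|g|$.

Now suppose that (i) holds and (ii) fails. By compactness, (ii) fails on every neighborhood of some $s^*\in(0,S_{in})$. For each large integer $n$, choose $x<y$ within $1/n$ of $s^*$ with $\mu(x)-\mu(y)>n(y-x)$. Let $s_n$ maximize $\mu(s)+ns$ on $[x,y]$. Then $r_n:=y-s_n>0$ and

$$\mu(s_n)-\mu(s_n+r)\ge nr\qquad\text{for }0\le r\le r_n.$$

Fix $f_0$ and apply Lemma 5 with $L=0$, $T=T_0$ and $S\equiv s_n$. By (4.2) and (4.6), the resulting inputs $D_n$ converge in $L^1(0,T_0)$ to the input $D_*$ corresponding to $S\equiv s^*$. Let $C$ be a Lipschitz constant near $(f_0,s^*,D_*)$.

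For large $n$ and sufficiently small $\delta>0$, the solution with data $(f_0,s_n+\delta,D_n)$ satisfies $|\hat S-s_n|\le C\delta\le r_n$. As long as $\hat S\ge s_n$, we have $g\ge0$, and (4.7) gives $\hat S-s_n\ge\delta/4$. Hence $\hat S>s_n$ throughout, and $\dot P\ge nq_*P/4$. It follows that $C\ge\frac14e^{nq_*T_0/4}$ for all large $n$, which is impossible. ◁

**Proof of Theorem 3(b):** Take the two one-sided neighborhoods of $s^*$ given by (H4), and let $L$ be a Lipschitz constant for both Lipschitz parts. Let $J$ be the union of $\{s^*\}$ and those neighborhoods on which the monotone part is non-increasing. Then

$$\mu(x)-\mu(y)\ge-L(y-x)\qquad\text{for }x<y\text{ in }J.\tag{4.8}$$

On a neighborhood not included in $J$, we have $\mu(x)-\mu(y)\le L(y-x)$ for $x<y$. For large $n$, projecting $x_n,y_n$ onto $J$ therefore lowers $\mu(x_n)-\mu(y_n)$ by at most $L2^{-n}\le\Delta_n/2$. The projection is 1-Lipschitz, so we may assume that the cascade lies in $J$. In particular, $J\ne\{s^*\}$.

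Suppose first that $J\supset[s^*,s^*+\varepsilon]$. With the constants of Lemma 5, define

$$t_n=\sum_{i\ge n}\left(\frac{|x_{i+1}-x_i|}{v}+\frac{8\cdot2^{-i}}{q_*\Delta_i}\right).$$

Choose $n_0$ so large that $T:=t_{n_0}\le T_0$ and, for all $n\ge n_0$,

$$2^{-n}\le\varepsilon/2,\qquad|x_n-s^*|\le\varepsilon/2,\qquad16L2^{-n}\le\Delta_n/2.$$

Set $S(0)=s^*$. On $[t_{n+1},t_n]$, let $S$ move from $x_{n+1}$ to $x_n$ at speed $v$ and then rest at $x_n$. Let $D$ be the input (4.6), extended by zero after $T$.

We claim that every solution with data $(f_0,s^*+\delta,D)$, $\delta>0$, satisfies

$$\max_{[0,T]}|\hat S-S|\ge2^{-n_0}.\tag{4.9}$$

Suppose not. As long as $\hat S\ge S$, both values lie in $J$, so (4.8) and (4.7) give $\hat S-S\ge\delta/4$. Hence $\hat S>S$ and (4.7) hold on all of $[0,T]$.

For $n\ge n_0$, we show that $P(t_{n+1})\ge4\cdot2^{-n}$ implies $P(t_n)\ge8\cdot2^{-n}$. If the conclusion failed, (4.7) would give $y_n\le\hat S\le x_n+16\cdot2^{-n}$ during the rest at $x_n$. By (4.8),

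$$g\ge\Delta_n-16L2^{-n}\ge\Delta_n/2$$

during that rest, which lasts $8\cdot2^{-n}/(q_*\Delta_n)$. Then $P$ would increase by at least $4\cdot2^{-n}$, a contradiction.

Since $P\ge\delta$, the premise of this implication holds for large $n$. Downward induction gives $P(T)\ge8\cdot2^{-n_0}$, and (4.7) contradicts our supposition. This proves (4.9).

Let $\delta\to0$. Theorem 1 and Lemma 3 give a solution with data $(f_0,s^*,D)$ that satisfies (4.9). It differs from $(f,S)$.

In the remaining case $J=[s^*-\varepsilon,s^*]$, let $S$ visit the points $y_n$ instead of $x_n$, and start $\hat S$ at $s^*-\delta$. The same argument applies, with $\hat S<S$ and $y_n-16\cdot2^{-n}\le\hat S\le x_n$ during the rests. ◁

It remains to treat an arbitrary cascade of an arbitrary continuous function. We use a short burst of births to convert a difference of growth rates into a difference of populations. The newborns then separate the two substrate levels while the dilution is switched off. During that phase, (2.3) is linear in $\Phi(S)$, so the roughness of $\mu$ causes no difficulty.

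**Proof of necessity in Theorem 2:** Suppose that $\mu$ has a cascade with limit $s^*$ and that uniqueness holds for all rates satisfying (H1). Fix a compact interval $J\subset(0,S_{in})$ with $s^*$ in its interior. The function $\Phi$ is bi-Lipschitz on $J$.

The constants in $O(\cdot)$ below depend only on $\mu$, $J$ and $S_{in}$. We fix a number $\Gamma\ge2$ that is large compared with these finitely many constants.

*Step 1: Choice of scales.* Define a subsequence by letting $n_{j+1}$ be the least integer $n$ with $2^{-n}\le(y_{n_j}-x_{n_j})/\Gamma$. Then $n_{j+1}>n_j$ and $y_{n_j}-x_{n_j}<2\Gamma\,2^{-n_{j+1}}$. Relabel the subsequence by $j$ and put $\ell_j=y_j-x_j$. By (3.1),

$$\ell_{j+1}\le\ell_j/\Gamma,\qquad\sum_j\left(|x_{j+1}-x_j|+\frac{\ell_j}{\Delta_{j+1}}\right)<\infty.$$

Choose $1\le\omega_j\uparrow\infty$ with $\sum\omega_j\ell_j/\Delta_{j+1}<\infty$. Set $\varepsilon_1=1$ and $\varepsilon_{j+1}=\max(\varepsilon_j/2,1/\omega_{j+1})$. Then $\varepsilon_j\downarrow0$ and $\varepsilon_j\le2\varepsilon_{j+1}$, and the sequences

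$$\bar\kappa_j=\frac{\Gamma\ell_j}{\varepsilon_j\Delta_{j+1}},\qquad\gamma_j=|x_{j+1}-x_j|+\ell_j+\bar\kappa_j+\varepsilon_j-\varepsilon_{j+1}$$

are summable. By discarding finitely many terms and renumbering from $1$, we make $\Gamma^2\sum\gamma_j$ as small as needed below.

Choose times $t_j>0$ with $t_1\le1/2$, $t_j\le\ell_{j+1}$ and $t_{j+1}\le t_j/8$, so small that

$$|s-s'|\le\Gamma t_j\ \Longrightarrow\ |\mu(s)-\mu(s')|\le\Delta_j/4.\tag{4.10}$$

Let $G$ vanish on $(-\infty,0]$, equal $\varepsilon_j$ on $[t_j/2,t_j]$, be affine on $[t_{j+1},t_j/2]$, and equal $\varepsilon_1$ after $t_1$. This function is non-decreasing and absolutely continuous. Choose $h_j\in(0,t_{j+1}]$ such that $G(t+2h_j)-G(t)\le t_{j+1}$ for all real $t$. Put $\tau_j=t_{j+1}+2h_j$.

*Step 2: Rates, profiles and inputs.* Let $\chi_j=(2/h_j)\mathbf 1_{[0,h_j/2]}$ and define

$$\beta=0,\qquad k(a)=\sum_{j\ge1}\chi_j(a-4j),\qquad q(a)=G'(a)+\sum_{j\ge1}\chi_j(a-4j-2).$$

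These rates satisfy (H1). For $N\ge2$ and parameters $\kappa_j\in[0,\bar\kappa_j]$, $\theta_j\in[0,\Gamma^2\gamma_j]$, put

$$f_0^N(a)=e^{-a}+\sum_{j<N}\big(\kappa_j\chi_j(4j-t_{j+1}-a)+\theta_j\chi_j(4j+2-\tau_j-a)\big),$$

$$D_N=\sum_{j<N}\frac{\Gamma\gamma_j}{h_j}\mathbf 1_{[t_{j+1}+h_j,\tau_j]}.$$

On $[0,t_1]$ we have $K=K_0$ and

$$\begin{aligned}K_0(t)&=O(1)+\sum_{j<N}\kappa_j(\chi_j*\chi_j)(t-t_{j+1}),\\ Q_0(t)&=O(1)+\sum_{j<N}\theta_j(\chi_j*\chi_j)(t-\tau_j).\end{aligned}\tag{4.11}$$

The $O(1)$ terms come from $e^{-a}$ and do not depend on the parameters. The function $\chi_j*\chi_j$ has integral $1$ and support $[0,h_j]$. Thus the stage $[t_{j+1},t_j]$ begins with three consecutive pulses: one of births, one of dilution and one of consumption.

Consider the two solutions with input $D_N$ and initial states $(f_0^N,x_N)$ and $(f_0^N,y_N)$. By Proposition 1, they depend continuously on the parameters. By Lemma 2 and uniqueness, their components $B,S$ on $[0,t_j]$ do not depend on $(\kappa_i,\theta_i)$ for $i<j$.

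For either solution, the integrals of $B,Q,D_N$ over $[0,t_1]$ are $O(\Gamma^2\sum\gamma_j)$. By (2.3), so is $\max|S-s^*|$. We may therefore assume, for all $N$ and all parameters, that $S$ and the intervals $[x_j,y_j]$ lie in $J$, that $E\le2$, and that $\int_0^{t_1}B\le1$.

Put $b_j=\int_0^{t_j}B$ and

$$Z(t)=\int_0^tQ=\int_0^tQ_0+\int_0^tG(t-s)B(s)\,ds.$$

All birth pulses before $t_j$ lie in $[0,t_j/2]$, where $G(t_j-s)=\varepsilon_j$. Hence (4.11) and the choice of $h_j$ give

$$Z(t_j)=\sum_{j\le i<N}\theta_i+\varepsilon_jb_j+O(t_j),\qquad Z(\tau_j)-Z(t_{j+1})=O(t_{j+1}).\tag{4.12}$$

Moreover, $b_N$ and $Z(t_N)$ are $O(t_N)$. So the two substrate values at time $t_N$ are within $O(t_N)$ of $x_N$ and $y_N$.

*Step 3: Passage to the next interval.* We choose $(\kappa_j,\theta_j)$ successively for $j=N-1,\dots,1$ so that the two substrate values at time $t_j$ are exactly $x_j$ and $y_j$, in some order. Suppose that this has been done for the indices greater than $j$.

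During the birth pulse $[t_{j+1},t_{j+1}+h_j]$, the input vanishes. By (4.12), the two values stay within $O(t_{j+1})$ of $x_{j+1}$ and $y_{j+1}$. By (4.10), we can name the solutions, independently of $(\kappa_j,\theta_j)$, so that

$$\mu(S)-\mu(\hat S)\ge\Delta_{j+1}/2\quad\text{during this pulse.}\tag{4.13}$$

From (4.3) and (4.12),

$$S_{in}-S(\tau_j)=e^{-\Gamma\gamma_j}(S_{in}-S(t_{j+1}))+O(t_{j+1}),$$

and likewise for $\hat S$. Also $S(t_{j+1})-x_j=O(\gamma_j)$. Since $\Gamma$ is large, it follows that

$$\hat S(\tau_j)-S(\tau_j)=O(\ell_{j+1}),\qquad c_1\Gamma\gamma_j\le\Phi(S(\tau_j))-\Phi(x_j)\le c_2\Gamma\gamma_j,\tag{4.14}$$

where $c_1,c_2>0$ depend only on $\mu,J,S_{in}$.

On $[\tau_j,t_j]$ the input vanishes, so $\frac d{dt}\Phi(S)=-Q/E(t_j)$. By (4.12),

$$E(t_j)\big[\Phi(S(\tau_j))-\Phi(S(t_j))\big]=\theta_j+\varepsilon_jb_j-\varepsilon_{j+1}b_{j+1}+O(\ell_{j+1}).\tag{4.15}$$

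Since $b_j-b_{j+1}=O(\bar\kappa_j+t_j)$ and $b_{j+1}\le1$, the right-hand side equals $\theta_j+O(\gamma_j)$. Together with (4.14), this gives, for every $\kappa_j$,

$$S(t_j)>x_j\ \text{ if }\theta_j=0,\qquad S(t_j)<x_j\ \text{ if }\theta_j=\Gamma^2\gamma_j.\tag{4.16}$$

Next put $z_i=\varepsilon_i(b_i-\hat b_i)$. Subtracting the two versions of (4.15) and using (4.14), we obtain

$$E(t_j)\big[\Phi(\hat S(t_j))-\Phi(S(t_j))\big]=z_j-z_{j+1}+O(\ell_{j+1}).\tag{4.17}$$

This relation is unaffected by exchanging the names of the solutions. It also holds at each completed stage $i>j$, where its left-hand side is $O(\ell_i)$. Hence $z_i-z_{i+1}=O(\ell_i)$ for $j<i<N$. Since $z_N=O(t_N)$, summation gives $z_{j+1}=O(\ell_{j+1})$, with a constant independent of $j$ and $N$.

Now

$$z_j=\frac{\varepsilon_j}{\varepsilon_{j+1}}z_{j+1}+\varepsilon_j\int_{t_{j+1}}^{t_j}\big(\mu(S)-\mu(\hat S)\big)K_0.$$

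By (4.11), the right-hand side of (4.17) is therefore $O(\ell_{j+1})$ when $\kappa_j=0$. By (4.13), it is at least $\Gamma\ell_j/2-O(\ell_{j+1})$ when $\kappa_j=\bar\kappa_j$. Since $\ell_{j+1}\le\ell_j/\Gamma$, we get, for every $\theta_j$,

$$\hat S(t_j)-S(t_j)<\ell_j\ \text{ if }\kappa_j=0,\qquad\hat S(t_j)-S(t_j)>\ell_j\ \text{ if }\kappa_j=\bar\kappa_j.\tag{4.18}$$

The Poincaré–Miranda theorem [12] states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. By (4.16) and (4.18), it provides $(\kappa_j,\theta_j)$ with $S(t_j)=x_j$ and $\hat S(t_j)=y_j$. This completes the induction.

*Step 4: The limit.* For every $N$, the two substrate values at time $t_1$ differ by $\ell_1>0$. The bounds on the parameters are summable. By a diagonal argument, a subsequence of $f_0^N$ therefore converges in $L^1$ to some $f_0\ge e^{-a}$. The inputs $D_N$ converge in $L^1$, and both $x_N$ and $y_N$ tend to $s^*$. By Proposition 1, the two sequences of solutions have the same limit along this subsequence. This contradicts $\ell_1>0$. ◁

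## 5. Conclusions

Conditions (H1) and (H2) are exactly what positive global existence requires. Under (H2), the absence of cascades is exactly what uniqueness for all admissible rates requires. For fixed rates satisfying (H1) and (H3), and for growth functions satisfying (H2) and (H4), the model is a control system on $X$ if and only if there is no descending cascade. Without (H4) we have proved only the sufficiency of this last condition. An exact criterion for fixed rates and an arbitrary continuous growth function is left open.

## Appendix

**Proof of Lemma 1:** Tonelli's theorem gives $\int_0^T(K_0+Q_0)\le A(T)\|f_0\|_1$. If $M\eta\le1/2$, the positive operator $B\mapsto u\,((k\Pi)*B)$ has norm at most $1/2$ for $\|\cdot\|_{\lambda,T}$. Its Neumann series gives existence, uniqueness, non-negativity and monotonicity in $u$.

Since $B-\hat B=(u-\hat u)K+\hat u(K-\hat K)$, we have

$$\|B-\hat B\|_{\lambda,t}\le\|(u-\hat u)K\|_{\lambda,t}+M\|K-\hat K\|_{\lambda,t}.$$

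By (4.1) and Young's inequality,

$$\|K-\hat K\|_{\lambda,t}+\|Q-\hat Q\|_{\lambda,t}\le A(T)\|f_0-\hat f_0\|_1+\eta\|B-\hat B\|_{\lambda,t}.$$

These two inequalities give the first two estimates in (4.2). The third follows from (2.4), since $\Pi$ is non-increasing.

Finally, set $p(\xi)=f_0(\xi)$ for $\xi\ge0$ and $p(\xi)=B(-\xi)$ for $-T\le\xi<0$. Then $F[t]$ is the translate by $t$ of the function

$$p(\xi)\,\mathbf 1_{\{\xi\ge-t\}}\,\frac{\Pi(\xi+t)}{\Pi(\xi^+)}.$$

Continuity of $t\mapsto F[t]$ follows from dominated convergence and the continuity of translations in $L^1(\mathbb R)$. ◁

**Proof of Lemma 2:** A solution satisfies (4.1) with $u=\mu(S)$ by (2.4), and $B$ is integrable because $f[T]$ is. Equation (2.3) gives (4.3) for $W=E(S_{in}-S)$.

Conversely, let $W$ satisfy (4.1), (4.3). Then $S$ is absolutely continuous, $S<S_{in}$, and (2.3), (2.4) hold with $f=F/E$. Until the first zero of $S$, we have $\dot S\ge-\mu(S)Q$, and so

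$$\Phi(S(t))\ge\Phi(S_0)-\int_0^TQ.$$

Since $\Phi(0+)=-\infty$ by (H2), the function $S$ has no zero.

Let $t^*\in[0,T]$ be the largest time such that $B>0$ a.e. on $[0,t^*]$. Then $F[t^*]>0$ a.e. The continuous function $\langle\min(k,1),F[t]\rangle$ is therefore positive near $t^*$, and so is $B=uK$. Hence $t^*=T$, and $(f,S)$ takes its values in $X$. It is continuous by Lemma 1. ◁

**Proof of Lemma 3:** By (4.2), $\bar Q_n\to\bar Q$ in $L^1(0,T)$. Since $0\le\dot W_n\le M\bar Q_n$, the functions $W_n$ are bounded and equicontinuous. Along a subsequence they converge uniformly to some $W$.

Then $S_n\to S:=S_{in}-W/E$ and $u_n\to u:=\mu(S)$ uniformly. Let $B,K,Q,F$ correspond to $(f_0,u)$. By (4.2), $Q_n\to Q$ in $L^1(0,T)$, and $F_n[t]\to F[t]$ in $L^1(\mathbb R_+)$ uniformly in $t$. Thus $W$ satisfies (4.3), and Lemma 2 applies. ◁

**Proof of Lemma 4:** Put $\delta=e(0)+\int_0^T|D-\hat D|$ and $w=E(\hat S-S)$. Equation (2.3) gives $\dot w=(\mu(S)-\mu(\hat S))Q+R$, where

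$$R=E(\hat D-D)(S_{in}-\hat S)+\mu(\hat S)E\left[\Big(\frac1E-\frac1{\hat E}\Big)Q+\frac{Q-\hat Q}{\hat E}\right].$$

Consequently,

$$\frac d{dt}|w|=gQ+\operatorname{sgn}(w)R\quad\text{a.e.}\tag{A1}$$

Choose $\lambda$ with $M\eta\le1/2$. We have $|1/E-1/\hat E|\le\delta$, $\hat E\ge1$ and $|u-\hat u|=|g|$. Hence (4.2) yields

$$\|R\|_{\lambda,t}\le C\delta+2ME(T)\eta\,\|gK\|_{\lambda,t},\qquad\|f[t]-\hat f[t]\|_1\le C\big(\delta+\|gK\|_{\lambda,t}\big).\tag{A2}$$

Integrating (A1) proves (4.4) with $\psi=|g|$.

If $K\le\rho Q$, choose $\lambda$ so that also $2ME(T)\eta\rho\le1/2$. Multiply (A1) by $e^{-\lambda s}$ and integrate over $[0,t]$. After integration by parts, the left-hand side is at least $-|w(0)|$. Since $g=2g^+-|g|$, estimate (A2) gives

$$\|gQ\|_{\lambda,t}\le C\delta+2\|g^+Q\|_{\lambda,t}+\tfrac12\|gQ\|_{\lambda,t}.$$

Therefore $\int_0^t|g|(K+Q)\le C\big(\delta+\int_0^tg^+Q\big)$, which proves the second assertion. ◁

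**Proof of Lemma 5:** (a) Since $B\le\bar B$, we have $F[t]\to f_0$ in $L^1$ as $t\to0$, uniformly in $u$. Moreover,

$$Q\ge\langle\min(q,1),F[t]\rangle,\qquad K\le c(\|F[t]\|_1+Q).$$

So there are $q_*,\rho>0$ and $T_0\le1$ such that $Q\ge q_*$ and $K\le\rho Q$ on $[0,T_0]$ for every $u$.

Choose $v>0$ so small that $I=[s^*-2v,s^*+2v]\subset(0,S_{in})$, that $2v\le q_*\min_I\mu$, and that $(S_{in}-x)/(S_{in}-y)\le3/2$ for $x,y\in I$. The path $S$ stays in $I$.

Define $E=W/(S_{in}-S)$, so that $E(0)=1$. Since $uQ\le M\bar Q$, decreasing $T_0$ ensures $E\le2$. Then

$$D=\frac{\dot E}E=\frac{uQ/E+\dot S}{S_{in}-S}\ge0,$$

and this is (4.6). Equations (4.1), (4.3) hold, so Lemma 2 gives the solution. If $q$ is bounded, then $Q\le\|q\|_\infty\|F[t]\|_1$ is bounded, and so is $D$.

(b) Take $\lambda=0$ and decrease $T_0$ further so that

$$M\eta\le\tfrac12,\qquad2M\eta\rho\le\tfrac15,\qquad L\int_0^{T_0}\bar Q\le\tfrac18.$$

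Put $V(t)=\int_0^tg^-Q$. In (A1) we now have $R=\mu(\hat S)(Q-\hat Q)$, so (4.2) gives $\int_0^t|R|\le(P+V)/5$. Integrating (A1), we obtain

$$\tfrac45P-\tfrac65V\le|w|\le\tfrac65P-\tfrac45V\le2P.$$

On $[0,t']$ we have $g^-\le L|w|\le2LP$. Since $P$ is non-decreasing, it follows that $V\le P/4$, and hence $|w|\ge P/2$. Finally, $1\le E\le2$ gives (4.7). ◁
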